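# Alternating Training of Low-Rank Models without Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A small network can be trained together with a larger one that contains it by alternating gradient steps on the two. Low-rank models trained this way have been reported to beat the same models trained alone. We ask whether the larger network can remove the spurious local minima of the small one, and how its steps must be weighted to do so.

We answer this for low-rank factorizations of a smooth, strongly convex loss with condition number $\kappa$, where the small model alone can have spurious minima once $\kappa>3$. If the larger network is a sufficiently wide factorization, all spurious second-order points disappear when its steps have weight of order $\kappa^{11/4}$. For quadratic losses, order $\kappa^2$ is enough. Both exponents are optimal. If the larger network instead adds a free full-rank matrix, no weight helps. With weight decay on that matrix the threshold grows linearly in $\kappa$, and we compute it exactly.

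## 1 Introduction

Mohtashami, Jaggi and Stich (2022) introduced the Alternating Training Scheme (ATS), which switches at every step between a *core* network and a *super-network* containing it. In their most striking experiment, a low-rank Transformer reaches a BLEU score of 24.03 when trained this way and 17.95 when trained alone. Their theory gives convergence to a stationary point, provided the gradients of the two networks stay aligned. It does not say whether that point is better than one the core would find by itself.

This leaves a question: **can a super-network remove the bad local minima of its core, and is equal weighting of the two networks enough?**

Low-rank factorization is a natural place to ask, because the core alone is well understood. At the rank of the solution, it has no spurious minima if the loss has condition number $\kappa<3$, and it can have them if $\kappa>3$. Increasing the rank by a factor of order $\kappa^2$ removes them (Zhang, 2022). Joint training might pass this benefit to the core. It might also let a trapped core hold the super-network at a compromise between the two losses.

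Which happens depends on the weight $\beta$ of a super-network step relative to a core step. ATS has $\beta=1$. The table gives the weight above which spurious minima are excluded for every loss in the class.

| Super-network for the core $XX^\top$ | Quadratic losses | General losses |
|---|---|---|
| $XX^\top+YY^\top$, with $Y$ wide | $\Theta(\kappa^2)$ | $\Theta(\kappa^{11/4})$ |
| $XX^\top+W$ | none if $\kappa>3$ | none if $\kappa>3$ |
| $XX^\top+W$, best weight decay on $W$ | $\left(1+\frac{\sqrt3}{2}\right)\frac{(\kappa-1)(\kappa-3)}{\kappa}$ | the same |

**Contributions.**

- We prove that joint training with a wider factorization removes every spurious second-order point, for any condition number and without enlarging the core. The required weight does not depend on the dimension, the rank or the spectrum of the solution (Theorem 1).
- We construct spurious local minima showing that the exponents $2$ and $11/4$ are optimal, however wide the super-network is (Theorem 2).
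- We find the exact threshold for the additive architecture, which models the low-rank layer of Mohtashami et al. (Theorem 5).

## 2 Related Work

Joint training of nested widths underlies slimmable networks (Yu et al., 2019). For nested linear models, theory has mainly shown that global minimizers recover ordered principal components or truncated singular value decompositions (Rippel et al., 2014; Ryu et al., 2024; Zaccone et al., 2026). We study local minima under ill-conditioned losses, for which we know of no earlier analysis of joint training.

The landscape of a single factorization (Burer and Monteiro, 2003) is benign for well-conditioned losses (Bhojanapalli et al., 2016; Ge et al., 2017). Zhang et al. (2018) gave a counterexample at condition number 3. The closest work to ours is Zhang (2022), who proved that 3 is the exact threshold and that a search rank above $\frac14(\kappa-1)^2$ times the rank of the solution removes all spurious points. McRae and Zhang (2026) give sharp results with nuclear norm regularization. In these results, larger condition numbers are handled by enlarging the model. Here the guarantee holds for a designated sub-model of minimal rank.

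We borrow several tools. The Procrustes estimates in Lemma 7 are standard (Tu et al., 2016; Ge et al., 2017), and Lemma 6 uses the mechanism behind rank overparameterization. Corollary 3 combines known arguments for incremental methods (Li et al., 2023) and saddle avoidance (Lee et al., 2016; Panageas et al., 2019). The main new step is to rotate core columns against the remaining columns, along directions supplied by a cosine–sine decomposition.

## 3 Landscape Analysis

Let $\phi$ be a loss on symmetric $n\times n$ matrices. The core has parameters $X\in\mathbb R^{n\times r}$, and the super-network has $k$ further columns $Y\in\mathbb R^{n\times k}$. Its loss is
$$f(X,Y)=\phi(XX^\top+YY^\top).$$
Masking $Y$ gives the core loss $f(X,0)$. If columns are read as neurons, this is a slimmable two-layer network with quadratic activations.

### 3.1 Weighted Alternating Training

> **Algorithm 1.** For $t=0,1,\dots$
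> 1. $(X,Y)\leftarrow(X,Y)-\beta\gamma_t\nabla f(X,Y)$  (super-network step)
> 2. $X\leftarrow X-\gamma_t\nabla_Xf(X,0)$  (core step)

This is ATS with exact gradients and a stepsize that depends on the mask. Up to $O(\gamma_t^2)$, one round is a gradient step on
$$F(X,Y)=\phi(XX^\top)+\beta\,\phi(XX^\top+YY^\top).\tag{1}$$
The same objective arises from taking $\beta$ super-network steps per core step with a common stepsize.

### 3.2 Assumptions & Definitions

We write $\|\cdot\|$ for the Frobenius norm of a matrix and $|\cdot|$ for the Euclidean norm of a vector.

**Assumption 1.** The loss $\phi$ is twice continuously differentiable, and there are $0<\mu\le L$ such that
$$\mu\|B\|^2\le\nabla^2\phi(M)[B,B]\le L\|B\|^2$$
for all symmetric $M,B$. We put $\kappa=L/\mu$.

Let $M^\star$ minimize $\phi$ over positive semidefinite (PSD) matrices, and let $r^\star$ be its rank. Let $\eta$ be the Frobenius distance from $M^\star$ to the matrices of rank at most $r$. Thus $\eta=0$ when $r\ge r^\star$.

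A *second-order point* has zero gradient and PSD Hessian. When $r\ge r^\star$, we call it *spurious* if $XX^\top\ne M^\star$.

### 3.3 Main Result

**Theorem 1.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold and let $k\ge\min\{n,\,33\kappa^{7/2}\max(r,r^\star)\}$. Suppose that

- $\beta\ge C\kappa^{11/4}$, or
- $\phi$ is quadratic and $\beta\ge C\kappa^2$.

Then every second-order point of $F$ satisfies
$$\|XX^\top+YY^\top-M^\star\|\le\eta,\qquad\|XX^\top-M^\star\|\le\beta^{2/3}\eta.$$
In particular, if $r\ge r^\star$, then $XX^\top=M^\star$ and $Y=0$.

**Theorem 2.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $r\ge2$, $n\ge r+2$ and $k\ge2$. If $0<\beta\le c\kappa^{11/4}$, there is a $C^\infty$ loss with condition number at most $\kappa$ and $r^\star=r$ for which $F$ has a spurious local minimum. If $\beta\le c\kappa^2$, the loss can be chosen quadratic.

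The proofs are in Appendices A and B. To see where the exponents come from, take $L=1$ and $\eta=0$. Let $g^2$ measure the excess loss of the core, and let $e$ be the distance of the super-network's output from $M^\star$.

Stationarity limits how far the core can pull the super-network, giving $e\lesssim(\kappa^{5/4}/\beta)^{2/3}g$. On the other hand, rotating columns of $X$ against columns of $Y$ leaves the super-network's output unchanged. If no such rotation lowers the core loss to second order, then $g\lesssim\kappa e$, and $g\lesssim\sqrt\kappa\,e$ for quadratic losses. Above the stated weights these bounds force $g=0$.

**Corollary 3.** Let the assumptions of Theorem 1 hold, with $\phi$ real analytic and $r\ge r^\star$. Fix a bounded set of initial points and let $\gamma_t=1/(t+t_0)$ with $t_0$ sufficiently large. From almost every initial point in the set, Algorithm 1 converges to a point with $XX^\top=M^\star$ and $Y=0$.

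The proof is in Appendix C. We next relate these results to the original scheme.

**Equal weights.** A small example, proved in Appendix B, shows that $\beta=1$ already fails for $\kappa>(7+2\sqrt{10})/3\approx4.44$.

**Proposition 4.** Let $r,k\ge1$, $n\ge r+1$ and $\beta\ge0$. If $1+\beta<3(\kappa-1)^2/(4\kappa)$, there is a quadratic loss with condition number $\kappa$ and $r^\star=r$ for which $F$ has a spurious local minimum.

**Gradient alignment.** At a stationary point of $F$ we have $\nabla_Xf(X,0)=-\beta\nabla_Xf(X,Y)$. Unless both gradients vanish, they point in opposite directions, so the alignment criterion of Mohtashami et al. fails there. For $r\ge r^\star$, Theorem 1 shows that a large weight makes every such point a strict saddle.

**Rectangular layers.** Let $\mathcal L(VU)$ be a loss on a rectangular product, with Hessian between $\mu$ and $L$. Add the usual balancing penalty $\frac\mu8\|V^\top V-UU^\top\|^2$ to the loss of each network. Stack $V$ and $U^\top$ into $X$. The penalized loss is then $\phi(XX^\top)$, where in block notation
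$$\phi(M)=\mathcal L(M_{12})+\tfrac\mu8\big(\|M_{11}\|^2+\|M_{22}\|^2-2\|M_{12}\|^2\big).$$
Its Hessian lies between $\mu/4$ and $L/2$. Its PSD minimizer comes from a balanced factorization of the minimizer of $\mathcal L$ and has the same rank. Theorem 1 therefore applies with $2\kappa$ in place of $\kappa$.

### 3.4 Additive Super-Networks

The low-rank layer of Mohtashami et al. adds a full matrix to the core. Its counterpart in our setting, with weight decay $\lambda\ge0$ on a symmetric matrix $W$, is
$$F_{\rm add}(X,W)=\phi(XX^\top)+\beta\Big(\phi(XX^\top+W)+\tfrac\lambda2\|W\|^2\Big).$$

**Theorem 5.** Let Assumption 1 hold with $\nabla\phi(M^\star)=0$ and $r^\star\le r<n$. Let $\beta>0$ and put $m(s)=s+\beta s\lambda/(s+\lambda)$.

1. If $\lambda=0$, the $X$-components of the second-order points of $F_{\rm add}$ are exactly the second-order points of the core alone. The same holds for local minima.
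2. If $m(L)<3m(\mu)$, then $F_{\rm add}$ has no spurious second-order point. If $m(L)>3m(\mu)$, it has a spurious local minimum for some quadratic loss in this class.
3. For $\kappa\ge3$, some $\lambda$ satisfies $m(L)<3m(\mu)$ if and only if
$$\beta>\Big(1+\frac{\sqrt3}{2}\Big)\frac{(\kappa-1)(\kappa-3)}{\kappa}.$$

The proof, in Appendix D, is a reduction to Zhang's theorem. At $\beta=1$, the best weight decay raises the critical condition number from $3$ to $2+\sqrt3$.

A free $W$ can cancel any error of the core, so at equilibrium it exerts no force on it. The term $YY^\top$ can only add to the core. An accurate super-network therefore forces $XX^\top\preceq M^\star$ approximately.

## 4 Future Work

We have not optimized the constants or the width required in Theorem 1. The optimal exponents for $r=1$ remain open, and Corollary 3 gives no rate.

Our results are worst-case statements about one factorized layer. They do not model the shared layers of a Transformer, and we ran no experiments. In this model one could also train the wide network alone and truncate it, so we claim no computational advantage over that procedure. It would be useful to test whether weights $\beta>1$ help in architectures where truncation is unavailable.

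## 5 Conclusion

A super-network can remove all spurious minima of a low-rank core, but equal weighting does not guarantee it. For wider factorizations the critical weight has order $\kappa^{11/4}$, or $\kappa^2$ for quadratic losses. A free additive matrix removes no minima, while one with weight decay needs a weight only linear in $\kappa$.

## References

- S. Bhojanapalli, B. Neyshabur, N. Srebro (2016). Global optimality of local search for low rank matrix recovery. *NeurIPS*.
- S. Burer, R. Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*
- R. Ge, C. Jin, Y. Zheng (2017). No spurious local minima in nonconvex low rank problems. *ICML*.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- X. Li, A. Milzarek, J. Qiu (2023). Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.*
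- A. McRae, R. Y. Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- A. Mohtashami, M. Jaggi, S. Stich (2022). Masked training of neural networks with partial gradients. *AISTATS*. arXiv:2106.08895.
- I. Panageas, G. Piliouras, X. Wang (2019). First-order methods almost always avoid saddle points: the case of vanishing step-sizes. *NeurIPS*.
- O. Rippel, M. Gelbart, R. Adams (2014). Learning ordered representations with nested dropout. *ICML*.
- J. J. Ryu et al. (2024). Operator SVD with neural networks via nested low-rank approximation. arXiv:2402.03655.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- J. Yu, L. Yang, N. Xu, J. Yang, T. Huang (2019). Slimmable neural networks. *ICLR*.
- R. Zaccone, S. Laskaridis, M. Ciccone, S. Horváth (2026). FlexRank: nested low-rank knowledge decomposition for adaptive model deployment. arXiv:2602.02680.
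- R. Y. Zhang (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
- R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei (2018). How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*.

## A Proof of Theorem 1

Rescale $\phi$ so that $L=1$ and $\mu=1/\kappa$. Fix a second-order point and write
$$A=XX^\top,\quad N=YY^\top,\quad P=A+N,\quad E=P-M^\star,$$
$$S^\star=\nabla\phi(M^\star),\quad S=\nabla\phi(P),\quad G=\nabla\phi(A)-S^\star,\quad\Gamma=G+S^\star+\beta S.$$
Optimality of $M^\star$ gives $S^\star\succeq0$ and $S^\star M^\star=0$. Put
$$g^2=\langle G,A-M^\star\rangle,\quad e=\|E\|,\quad\bar e=e+\eta,\quad p=\langle S^\star,P\rangle\ge0,$$
with $g\ge0$. Co-coercivity and strong convexity give
$$\|G\|\le g,\qquad\|A-M^\star\|\le\sqrt\kappa\,g,\qquad\|N\|\le e+\sqrt\kappa\,g.\tag{2}$$

Stationarity says $\Gamma X=0$ and $SY=0$. For a direction $(\dot X,\dot Y)$, let $\dot A=X\dot X^\top+\dot XX^\top$ and $\dot P=\dot A+Y\dot Y^\top+\dot YY^\top$. The second-order condition is
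$$2\langle\Gamma,\dot X\dot X^\top\rangle+2\beta\langle S,\dot Y\dot Y^\top\rangle+\nabla^2\phi(A)[\dot A,\dot A]+\beta\nabla^2\phi(P)[\dot P,\dot P]\ge0.\tag{3}$$

We use repeatedly that $0\preceq B\preceq B'$ implies $\|B\|\le\|B'\|$. We also use the following consequence of Cauchy–Schwarz for Gram matrices:
$$\max\Big\{\Big\|\sum_iy_iz_i^\top\Big\|^2,\ \sum_i|y_i|^2|z_i|^2\Big\}\le\Big\|\sum_iy_iy_i^\top\Big\|\,\Big\|\sum_iz_iz_i^\top\Big\|.\tag{4}$$

### A.1 The error of the super-network

Let $\omega=\frac14\kappa^{-7/4}$.

**Lemma 6.** If $B\succeq0$ has range inside the sum of the ranges of $X$, $Y$ and $M^\star$, then $\langle S,B\rangle\ge-\omega e\|B\|$.

*Proof.* Let $\sigma$ be the smallest eigenvalue of $Y^\top Y$, with unit eigenvector $a$. Let $\Pi$ project onto the orthogonal complement of the range of $Y$. For a unit vector $v=\Pi v$, condition (3) with $\dot X=0$ and $\dot Y=va^\top$ gives $v^\top Sv\ge-\sigma$. Hence $S=\Pi S\Pi\succeq-\sigma\Pi$.

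If $k\ge n$, then $\sigma=0$ or $\Pi=0$, and we are done. Otherwise put $\rho=\max(r,r^\star)$, so that $k-\rho\ge32\kappa^{7/2}\rho$. Since $P\succeq N$, the top $k$ eigenvalues of $P$ are at least $\sigma$. The Eckart–Young theorem gives $e^2\ge(k-\rho)\sigma^2$. The matrix $\Pi B\Pi$ has rank at most $2\rho$, so
$$\langle S,B\rangle\ge-\sigma\sqrt{2\rho}\,\|B\|\ge-\omega e\|B\|.\qquad\square$$

**Lemma 7.** We have $\ \beta\big(\frac{e^2}{2\kappa}+p\big)\le3g\big(e+\sqrt{e\|N\|}\big)$.

*Proof.* Let $T=[X\ Y]$. Since $r+k\ge r^\star$, the polar decomposition gives a matrix $Z$ of the same shape with $ZZ^\top=M^\star$ and $T^\top Z$ symmetric PSD. Put $\Delta=T-Z=[\Delta_X\ \Delta_Y]$, so that
$$E=T\Delta^\top+\Delta T^\top-\Delta\Delta^\top.$$
With the symmetric matrices $K_1=T^\top\Delta$ and $K_2=\Delta^\top\Delta$,
$$e^2=2\|T\Delta^\top\|^2+2\|K_1\|^2-4\langle K_1,K_2\rangle+\|K_2\|^2.$$
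Also $\|T\Delta^\top\|^2=\langle T^\top T,K_2\rangle\ge\langle K_1,K_2\rangle$. Apply this to the whole first term, or to three quarters of it, and complete the square. This gives, respectively,
$$\|\Delta\Delta^\top\|\le\sqrt2\,e,\qquad\|T\Delta^\top\|\le\sqrt2\,e.$$
Since $\Delta_XX^\top=\Delta T^\top-\Delta_YY^\top$, inequality (4) yields $\|\Delta_XX^\top\|\le\sqrt2\,(e+\sqrt{e\|N\|})$.

By stationarity, $\beta ST=[-(G+S^\star)X\ \ 0]$. Moreover $\langle S^\star X,\Delta_X\rangle=\langle S^\star,A\rangle\ge0$, because $S^\star Z=0$. Lemma 6 now gives
$$\beta\langle S,E\rangle=2\beta\langle ST,\Delta\rangle-\beta\langle S,\Delta\Delta^\top\rangle\le2g\|\Delta_XX^\top\|+\sqrt2\,\beta\omega e^2.$$
Finally, $\langle S,E\rangle=\langle S-S^\star,E\rangle+p\ge e^2/\kappa+p$ and $\sqrt2\,\omega\le1/(2\kappa)$. $\square$

### A.2 The error of the core

Take orthonormal eigenvectors of $T^\top T$ for its $k$ smallest eigenvalues, and arrange them in an $(r+k)\times k$ matrix. Rotate its columns by the right singular vectors of its lower $k\times k$ block. The columns become
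$$\begin{pmatrix}s_ib_i\\c_ia_i\end{pmatrix},\qquad s_i,c_i\ge0,\quad s_i^2+c_i^2=1.$$
Here $a_1,\dots,a_k$ is an orthonormal basis of $\mathbb R^k$, and the $b_i$ with $s_i>0$ are orthonormal. Set $b_i=0$ if $s_i=0$. Define
$$u_i=Ya_i,\quad w_i=Xb_i,\quad\xi_i=s_iw_i+c_iu_i,\quad\ell_i=-u_i^\top\Gamma u_i.$$
Then $N=\sum u_iu_i^\top$. The norm of $\Xi=\sum\xi_i\xi_i^\top$ is the distance from $P$ to the matrices of rank at most $r$, so $\|\Xi\|\le\bar e$. Since $A-M^\star=E-N$ and $SY=0$,
$$g^2=\langle G,E\rangle+\langle S^\star,N\rangle-\langle\Gamma,N\rangle\le ge+p+\sum_i\ell_i.\tag{5}$$

Fix $\tau\in(0,\frac12]$ and put
$$\theta=4(\bar e+\tau\|N\|),\qquad\mathcal R=(g+\beta\omega e)\,\bar e/\tau.$$

**Lemma 8.** For every loss,
$$\sum_i\ell_i\le\mathcal R+(g+2\|N\|)\theta.\tag{6}$$
For a quadratic loss,
$$\sum_i\ell_i\le\mathcal R+4g\theta+32\bar e\|N\|+16\tau(g^2+e^2).\tag{7}$$

*Proof.* Let $I=\{i:c_i^2<\tau\}$.

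*Indices outside $I$.* Since $\Gamma w_i=0$, we have $\ell_i=-\xi_i^\top\Gamma\xi_i/c_i^2$. Let $B$ be the sum of $\xi_i\xi_i^\top/c_i^2$ over the $i\notin I$ with $\ell_i>0$. Then $B\preceq\Xi/\tau$. By Lemma 6 and $S^\star\succeq0$,
$$\sum_{i\notin I}\max(\ell_i,0)=-\langle\Gamma,B\rangle\le\mathcal R.\tag{8}$$

*Rotations.* For $K\in\mathbb R^{k\times r}$, take $\dot X=YK$ and $\dot Y=-XK^\top$. Then $\dot P=0$ and $\dot A=YKX^\top+XK^\top Y^\top$. Let $\widehat G=(G^2)^{1/2}$. Since $\beta SX=-(G+S^\star)X$, condition (3) gives
$$-\langle\Gamma,YKK^\top Y^\top\rangle\le\langle\widehat G,XK^\top KX^\top\rangle+\tfrac12\nabla^2\phi(A)[\dot A,\dot A].\tag{9}$$

For $i\in I$ put $t_i=c_i/s_i$ and $\zeta_i=\xi_i/s_i$, so that $w_i=\zeta_i-t_iu_i$. As $s_i^2>\frac12$, we have $t_i^2\le2\tau$ and
$$\sum_{i\in I}\zeta_i\zeta_i^\top\preceq2\Xi,\qquad\sum_{i\in I}w_iw_i^\top\preceq4(\Xi+\tau N).$$
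The last matrix has norm at most $\theta$.

With $K=a_ib_i^\top$, inequality (9) gives $\ell_i\le w_i^\top\widehat Gw_i+2|u_i|^2|w_i|^2$. Summing over $I$ and using (4) and (8) proves (6).

*Rotating two pairs at once.* Let $i\ne j$ lie in $I$ with $c_j\le c_i$, and write $t_j=\alpha t_i$ with $\alpha\in[0,1]$. For $K=a_ib_j^\top-\alpha a_jb_i^\top$,
$$YKX^\top=u_i\zeta_j^\top-\alpha u_j\zeta_i^\top-t_j(u_iu_j^\top-u_ju_i^\top).$$
The last term is antisymmetric and does not contribute to $\dot A$. The left side of (9) is $\ell_i+\alpha^2\ell_j$. Hence
$$\ell_i+\min(\ell_j,0)\le w_i^\top\widehat Gw_i+w_j^\top\widehat Gw_j+4|u_i|^2|\zeta_j|^2+4|u_j|^2|\zeta_i|^2.\tag{10}$$

List the indices in $I$ with $\ell_i>0$ as $i_1,i_2,\dots$, in nondecreasing order of $c_i$. If there are none, (7) follows from (8). Otherwise sum (10) over consecutive pairs. By (4),
$$\sum_{l\ge2}\ell_{i_l}\le\mathcal D:=2g\theta+16\bar e\|N\|.$$
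To prove (7), it remains to show that
$$\Sigma:=\ell_{i_1}+\sum_j\min(\ell_j,0)\le\mathcal D+16\tau(g^2+e^2).\tag{11}$$
If some $j\ne i_1$ has $c_j\le c_{i_1}$, then (10) gives $\Sigma\le\mathcal D$.

*Rotating all pairs at once.* Otherwise $c_j>c_{i_1}$ for all $j\ne i_1$. Put $t=t_{i_1}$, $\alpha_{i_1}=1$ and $z_{i_1}=\zeta_{i_1}$. For $j\ne i_1$, put $\alpha_j=ts_j/c_j\in[0,1]$ and $z_j=(t/c_j)\xi_j$. Since $t/c_j\le\sqrt2$,
$$\alpha_jw_j=z_j-tu_j\ \text{ for all }j,\qquad\sum_jz_jz_j^\top\preceq2\Xi.$$
Take $K=\sum_j\alpha_ja_jb_j^\top$. The left side of (9) is $\sum_j\alpha_j^2\ell_j\ge\Sigma$. Also $XK^\top KX^\top\preceq4(\Xi+\tau N)$ and
$$\dot A=\sum_j(u_jz_j^\top+z_ju_j^\top)-2tN.$$
Now use that $\phi$ is quadratic, with constant Hessian $H$. Then $H[A-M^\star,A-M^\star]=g^2$, so $H[N,N]\le2(g^2+e^2)$. By (4),
$$\tfrac12H[\dot A,\dot A]\le8\bar e\|N\|+4t^2H[N,N]\le8\bar e\|N\|+16\tau(g^2+e^2).$$
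Together with (9), this proves (11). $\square$

### A.3 Combining the bounds

If $g=0$, then $A=M^\star$ by (2) and $e=0$ by Lemma 7. So assume $g>0$.

Let $\nu=\kappa$ in the general case and $\nu=\sqrt\kappa$ in the quadratic case. The hypothesis reads $\beta\ge C\kappa^{5/4}\nu^{3/2}$. With $\epsilon=(18/C)^{2/3}<1$, this gives
$$x_0:=(18\kappa^{5/4}/\beta)^{2/3}\le\epsilon/\nu.$$

Put $x=e/g$. Lemma 7 and (2) give
$$\frac{\beta x^2}{2\kappa}+\frac{\beta p}{g^2}\le6x+3\kappa^{1/4}\sqrt x\le9\kappa^{1/4}\max(x,\sqrt x).$$
If $x\ge1$, this implies $x\le x_0^{3/2}<1$, which is impossible. Hence $x<1$, and
$$e\le x_0g,\qquad p\le x_0g^2,\qquad\|N\|\le2\sqrt\kappa\,g.$$

Suppose that $\eta\le x_0g$, so that $\bar e\le2x_0g$. Take $\tau=1/(400\nu)$. Then $\theta\le8(x_0+\tau\sqrt\kappa)g$. Since $\beta x_0^2=18\kappa^{5/4}\sqrt{x_0}$,
$$\mathcal R/g^2\le800\nu x_0+800\nu\omega\beta x_0^2\le800\epsilon+3600\sqrt\epsilon.$$
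In the general case, the remaining term of (6) is at most $(0.1+40\epsilon)g^2$. In the quadratic case, the remaining terms of (7) sum to at most $(0.16+160\epsilon)g^2$. Either way, (5) yields
$$1\le0.16+962\epsilon+3600\sqrt\epsilon,$$
which is false if $C$ is a large enough absolute constant.

Therefore $\eta>x_0g$. It follows that $e\le\eta$ and $\|A-M^\star\|\le\sqrt\kappa\,\eta/x_0\le\beta^{2/3}\eta$. $\square$

## B Proofs of Theorem 2 and Proposition 4

We keep the notation $A,N,P,E,S,\Gamma$, and write $\mathbf e_i$ for the coordinate vectors. In all the examples $\nabla\phi(M^\star)=0$.

Let $(X',Y')$ be near a stationary point $(X,Y)$. Define $A',N',P'$ accordingly and put $D=A'-A$. If $\mathcal B$ denotes the Bregman divergence of $\phi$, then
$$F(X',Y')-F(X,Y)=\langle\Gamma,A'\rangle+\beta\langle S,N'\rangle+\mathcal B(A',A)+\beta\mathcal B(P',P).\tag{12}$$

In each example $A$ is diagonal, with support a set $J$ of size $r$ such that $1\in J$ and $2\notin J$. Since $A'$ has rank at most $r$, the Schur complement of $A'_{JJ}$ vanishes. Hence, as $(X',Y')\to(X,Y)$,
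$$A'_{22}=D_{22}=(1+o(1))\sum_{j\in J}D_{2j}^2/A_{jj}.\tag{13}$$

### B.1 Proof of Proposition 4

Let $\delta=(\kappa-1)/(\kappa+1)$. The hypothesis becomes $(1+\beta)(1-\delta^2)<3\delta^2$. Take $M^\star=\sum_{j=2}^{r+1}\mathbf e_j\mathbf e_j^\top$ and
$$\phi(M^\star+B)=\tfrac{1+\delta}2\|B\|^2-\tfrac\delta2(B_{11}-B_{22})^2.\tag{14}$$
The Hessian has eigenvalues $1\pm\delta$. This is a loss of the type used by Zhang et al. (2018). Put
$$t=\frac{\delta}{1+\beta(1-\delta^2)},\qquad s=(1-\delta^2)t,\qquad y=1-\delta t=\frac{(1+\beta)s}{\delta},$$
$$X=[\sqrt t\,\mathbf e_1,\mathbf e_3,\dots,\mathbf e_{r+1}],\qquad Y=[\sqrt y\,\mathbf e_2,0,\dots,0].$$
Then $S=s\,\mathbf e_1\mathbf e_1^\top$ and $\Gamma=-y\,\mathbf e_2\mathbf e_2^\top$, so the point is stationary.

Let $a=D_{12}$, $b=N'_{12}$ and $q=\sum_{j\in J\setminus\{1\}}D_{2j}^2$. By (13) and $N'_{11}\ge b^2/N'_{22}$, the difference (12) is at least
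$$-(y+o(1))\Big(\frac{a^2}t+q\Big)+\frac{\beta s\,b^2}{y+o(1)}+(1+\delta)\big(a^2+q+\beta(a+b)^2\big).$$
The coefficient of $q$ is positive. After minimizing over $b$, the coefficient of $a^2$ tends to
$$-\frac yt+(1+\delta)\Big(1+\frac{\beta s}{s+(1+\delta)y}\Big)=(1+\delta)(1+\beta)\Big(\frac{1+2\delta}{\delta+(1+\beta)(1+\delta)}-\frac{1-\delta}\delta\Big).$$
This is positive exactly when $(1+\beta)(1-\delta^2)<3\delta^2$. So the point is a local minimum, and $A\ne M^\star$. $\square$

### B.2 A quadratic form with prescribed gradients

**Lemma 9.** Let $E,N,S,R$ be nonzero symmetric matrices with $\langle S,N\rangle=\langle R,E\rangle=0$. Suppose that for some $m\in(0,1]$ and $K>0$,
$$\langle S,E\rangle\ge\max\{m\|E\|^2,\|S\|^2/K\},\qquad\langle R,N\rangle\ge\max\{m\|N\|^2,\|R\|^2/K\}.$$
Let $B^\perp$ be the component of $B$ orthogonal to $E$ and $N$, and define
$$Q(B)=\frac{\langle S,B\rangle^2}{\langle S,E\rangle}+\frac{\langle R,B\rangle^2}{\langle R,N\rangle}+\|B^\perp\|^2.$$
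Then $\frac12Q$ has gradient $S$ at $E$ and gradient $R$ at $N$, and
$$\frac{m\|B\|^2}{(3+2\sqrt K)^2}\le Q(B)\le(1+2K)\|B\|^2.$$

*Proof.* Only the lower bound needs an argument. Write $B=aE+bN+B^\perp$. From $a\langle S,E\rangle=\langle S,B\rangle-\langle S,B^\perp\rangle$ we get
$$\sqrt m\,\|aE\|\le|a|\sqrt{\langle S,E\rangle}\le(1+\sqrt K)\sqrt{Q(B)}.$$
The same bound holds for $bN$, and $\|B^\perp\|\le\sqrt{Q(B)}$. Add the three estimates. $\square$

### B.3 Proof of Theorem 2

For every $\beta$ above an absolute constant $\beta_0$, we construct a quadratic example with condition number $O(\beta^{1/2})$ and a smooth example with condition number $O(\beta^{4/11})$. This suffices, since Proposition 4 covers $\beta\le\beta_0$ once $\kappa_0$ is large.

Both examples use
$$X=[\sqrt t\,\mathbf e_1,\mathbf e_3,\mathbf e_5,\mathbf e_6,\dots,\mathbf e_{r+2}],$$
where only the first two columns occur if $r=2$. We specify $t,Y,E,S,\Gamma$ with $\Gamma X=0$, $SY=0$ and $S\succeq0$, and then set
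$$M^\star=P-E,\qquad R=(1+\beta)S-\Gamma.$$
In both examples the blocks of $M^\star$ on $\{1,2\}$ and $\{3,4\}$ are PSD of rank one, so $M^\star$ is PSD of rank $r$. Also $\|N\|\ge1$ and $\|A-M^\star\|\ge1$.

With $Q$ from Lemma 9, the function $\frac12Q(M-M^\star)$ has gradient $S$ at $P$ and gradient $S-R=\Gamma-\beta S$ at $A$. So $(X,Y)$ is stationary.

**The quadratic example.** Let $\varepsilon=\beta^{-1/4}$, $t=4\varepsilon^2$ and $v=\mathbf e_4-\varepsilon\mathbf e_3$. Take
$$Y=[\mathbf e_2,\ \mathbf e_3+\varepsilon\mathbf e_4,\ 0,\dots,0],\qquad E=t\,\mathbf e_1\mathbf e_1^\top+\tfrac{\varepsilon^2}2\mathbf e_4\mathbf e_4^\top,$$
$$\beta S=vv^\top,\qquad\Gamma=-2\varepsilon^2\mathbf e_2\mathbf e_2^\top+(1+\varepsilon^4)\mathbf e_4\mathbf e_4^\top.$$
Then $R_{11}=R_{44}=0$, so $\langle R,E\rangle=0$. Moreover
$$\|E\|=\Theta(\varepsilon^2),\quad\|S\|=\Theta(\varepsilon^4),\quad\langle S,E\rangle=\varepsilon^6/2,$$
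$$\|N\|=\Theta(1),\quad\|R\|=\Theta(\varepsilon),\quad\langle R,N\rangle=\varepsilon^2-\varepsilon^6.$$
Lemma 9 applies with $m=\Theta(\varepsilon^2)$ and $K=O(1)$. Thus $\phi(M)=\frac12Q(M-M^\star)$ has condition number $O(\beta^{1/2})$.

Both $E$ and $N$ vanish at the positions $(2,j)$ with $j\in J$. Therefore
$$\mathcal B(A',A)\ge\tfrac12\|D^\perp\|^2\ge\sum_{j\in J}D_{2j}^2.$$
By (13), $\langle\Gamma,A'\rangle\ge-2\varepsilon^2D_{22}\ge-(\frac12+o(1))\sum_{j\in J}D_{2j}^2$. The other terms of (12) are nonnegative, so the point is a local minimum.

**The smooth example.** Let $\varepsilon=\beta^{-1/11}$, $t=2\varepsilon^4$, $v=\mathbf e_2-\varepsilon\mathbf e_1$ and $\tilde v=\mathbf e_4-\varepsilon^3\mathbf e_3$. Take
$$Y=[\mathbf e_1+\varepsilon\mathbf e_2,\ \mathbf e_3+\varepsilon^3\mathbf e_4,\ 0,\dots,0],\qquad E=\frac{\varepsilon^2t}{1+t}\mathbf e_2\mathbf e_2^\top+\frac{\varepsilon^6}2\mathbf e_4\mathbf e_4^\top,$$
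$$\beta S=\varepsilon^2vv^\top+\varepsilon^{-1}\tilde v\tilde v^\top,\qquad\Gamma=-\varepsilon^2\mathbf e_2\mathbf e_2^\top+(\varepsilon^{-1}+z)\mathbf e_4\mathbf e_4^\top.$$
Here $R_{22}=(2+\varepsilon^{11})\varepsilon^2$ and $R_{44}=\varepsilon^{10}-z$. Choose $z$ so that $\langle R,E\rangle=0$. This gives $z>0$ and $z=\Theta(\varepsilon^2)$. Then
$$\|E\|=\Theta(\varepsilon^6),\quad\|S\|=\Theta(\varepsilon^{10}),\quad\langle S,E\rangle=\Theta(\varepsilon^{16}),$$
$$\|N\|=\Theta(1),\quad\|R\|=\Theta(\varepsilon^2),\quad\langle R,N\rangle=\varepsilon^4-O(\varepsilon^5).$$
By Lemma 9, $2\mu\|B\|^2\le Q(B)\le O(1)\|B\|^2$ for some $\mu=\Theta(\varepsilon^4)$.

We now add curvature near $A$. Choose a smooth $\chi:[0,\infty)\to[0,\infty)$ with $\chi(s)=s$ near $0$, $\chi=0$ on $[\frac12,\infty)$ and $-\mu\le\chi'\le1$. Define
$$\phi(M)=\tfrac12Q(M-M^\star)+\int_0^{\|M-A\|}\chi(s)\,ds.$$
The added term has Hessian eigenvalues $\chi'(s)$ and $\chi(s)/s$, which lie in $[-\mu,1]$. Its gradient vanishes at $A$, $P$ and $M^\star$. So $\phi$ is $\mu$-strongly convex with condition number $O(\beta^{4/11})$, and $(X,Y)$ is still stationary.

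Put $d=v^\top Dv$ and $q=v^\top N'v\ge0$. Then $v^\top(P'-P)v=d+q$ and $|v|^4\le2$. Near $(X,Y)$, the difference (12) is at least
$$-\varepsilon^2D_{22}+\varepsilon^2q+\tfrac12\|D\|^2+\tfrac{\beta\mu}4(d+q)^2\ \ge\ -\varepsilon^2D_{22}+\tfrac12\|D\|^2+\tfrac{\beta\mu}4d^2,$$
where the inequality holds as soon as $|d|\le2\varepsilon^2/(\beta\mu)$.

We have $2\varepsilon D_{12}=\varepsilon^2D_{11}-d+D_{22}$, and $D_{22}$ is of second order in $D$. Substituting into (13) gives
$$\varepsilon^2D_{22}\le\frac{D_{11}^2}4+\frac{d^2}{4\varepsilon^4}+\varepsilon^2\sum_{j\in J\setminus\{1\}}D_{2j}^2+o(\|D\|^2).$$
For small $\varepsilon$, we have $\beta\mu=\Theta(\varepsilon^{-7})\ge\varepsilon^{-4}$. Hence (12) is at least $(\frac14-o(1))\|D\|^2$, and the point is a spurious local minimum. $\square$

## C Proof of Corollary 3

Write $z=(X,Y)$. The function $F$ is coercive. Choose a closed ball whose interior contains the sublevel set of $F$ at one plus the supremum of its initial values. On this ball, one round of Algorithm 1 is a map
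$$\Phi_t(z)=z-\gamma_t\nabla F(z)+O(\gamma_t^2),$$
with the remainder bounded in $C^1$.

*Convergence.* For large $t_0$, the descent lemma gives a constant $K$ such that
$$F(z_{t+1})\le F(z_t)-\tfrac{\gamma_t}2\|\nabla F(z_t)\|^2+K\gamma_t^3.$$
Put $V_t=F(z_t)+(K+1)\sum_{s\ge t}\gamma_s^3$ and $q_t=\|\nabla F(z_t)\|+\gamma_t$. Then $V_t-V_{t+1}\ge\gamma_tq_t^2/4$. So the iterates stay in the sublevel set, and $V_t$ and $F(z_t)$ have a common limit $V_\infty$.

By the Łojasiewicz inequality and compactness, there is $\vartheta\in[\frac12,1)$ such that $|F(z_t)-V_\infty|^\vartheta=O(\|\nabla F(z_t)\|)$ for large $t$. Since $\sum_{s\ge t}\gamma_s^3=O(\gamma_t^2)$, we get $(V_t-V_\infty)^\vartheta=O(q_t)$. Concavity then gives
$$\gamma_tq_t=O\big((V_t-V_\infty)^{1-\vartheta}-(V_{t+1}-V_\infty)^{1-\vartheta}\big).$$
Thus $\sum\gamma_tq_t<\infty$, and $z_t$ converges. The limit is stationary because $\sum\gamma_t=\infty$.

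*Saddles.* Let $\bar z$ be a stationary point whose Hessian $H$ has negative eigenvalues, and let $\sigma$ be the smallest of their absolute values. In a small ball around $\bar z$ and for large $t$, we have $\|D\Phi_t-(I-\gamma_tH)\|_{\rm op}\le\gamma_t\sigma/4$.

Consider two distinct orbits in this ball. Let $u_t$ be the norm of their difference in the negative eigenspace of $H$, and $v_t$ the norm in its complement. If $u_t\ge v_t$, then
$$u_{t+1}\ge(1+\gamma_t\sigma/2)u_t\ge v_{t+1}.$$
By induction, one of the orbits leaves the ball. Hence the points at time $t$ whose orbits never leave lie on a Lipschitz graph over a proper subspace, which is a null set.

For large $t_0$ every $\Phi_t$ is bi-Lipschitz on the large ball, so preimages of null sets are null. Countably many of the small balls cover all strict saddles. Therefore the limit is a second-order point for almost every initial point, and Theorem 1 applies. $\square$

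## D Proof of Theorem 5

We use the following result of Zhang (2022, Theorem 1.1 and Corollary 1.2). Let $\psi$ be twice differentiable, smooth and strongly convex with condition number below 3, and let its PSD minimizer have rank at most $r<n$. Then every second-order point of $X\mapsto\psi(XX^\top)$ on $\mathbb R^{n\times r}$ is a global minimum.

For fixed $X$, the function $F_{\rm add}$ is strongly convex in $W$, and its minimizer is $C^1$ in $X$. Minimizing over $W$ leaves $\psi(XX^\top)$, where
$$\psi=\phi+\beta\phi_\lambda,\qquad\phi_\lambda(A)=\min_W\Big\{\phi(A+W)+\tfrac\lambda2\|W\|^2\Big\}.$$
The Hessian of the reduced function is the Schur complement of the positive definite $W$-block. So second-order points of the two problems correspond, and so do local minima. If $\lambda=0$, then $\phi_\lambda$ is constant. This proves part 1.

For $\lambda>0$, the function $\phi_\lambda$ is a Moreau envelope of $\phi$. It is minimized at $M^\star$ and has Hessian $\lambda H(H+\lambda I)^{-1}$, where $H=\nabla^2\phi(A+W)$ at the minimizing $W$. Thus, for every $\lambda\ge0$, the Hessian of $\psi$ lies between $m(\mu)$ and $m(L)$. Zhang's result gives the first claim of part 2.

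For the second claim, scale the loss (14) so that its Hessian has eigenvalues $\mu$ and $L$. Then $\psi$ is a loss of the same form with eigenvalues $m(\mu)$ and $m(L)$. If their ratio exceeds 3, the proof of Proposition 4 with $\beta=0$ gives a spurious local minimum of $\psi(XX^\top)$.

For part 3, scale so that $\mu=1$. The inequality $m(L)<3m(\mu)$ becomes
$$\kappa-3<\beta\Big(\frac{3\lambda}{1+\lambda}-\frac{\kappa\lambda}{\kappa+\lambda}\Big).$$
The bracket is largest at $\lambda=(\sqrt3-1)\kappa/(\kappa-\sqrt3)$, where it equals $(\sqrt3-1)^2\kappa/(\kappa-1)$. Since $(\sqrt3-1)^{-2}=1+\sqrt3/2$, the stated threshold follows. $\square$
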